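# Envy-free allocation of a multiset among many random agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorantla, Marwaha and Velusamy proved that $n$ agents with distinct additive valuations can divide a multiset of indivisible items without envy once each of its $t$ item types has enough copies. We ask how large the threshold $\mu$ on the number of copies is for a *typical* population. We fix $t\ge2$, draw every agent's value for every type independently from one distribution, and let $n\to\infty$. The following hold with high probability.

1. **Uniform and exponential values:** For values uniform on $[0,1]$, we have $\mu=n(\log n)^{2/(t-1)+o(1)}$. For exponential values and $t\ge3$, we have $\mu=n(\log n)^{2/(t-2)+o(1)}$.
2. **General distributions:** If the distribution has a density that is bounded away from zero on some interval, then $\mu$ is superlinear, and at most $\omega n^{3/2}$ for any $\omega\to\infty$.
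3. **Two types:** For $t=2$, the threshold is $\Theta(n\log^2n/\log\log n)$ for uniform values. For exponential values it lies between $n^{3/2}/\omega$ and $\omega n^{3/2}$.

The cause of these differences is arithmetic. For both distributions, the average bundle in an envy-free allocation is close to a rational point whose denominator is constrained.

## 1 Introduction

An allocation is *envy-free (EF)* if every agent likes their own bundle at least as much as any other. Indivisible items may admit no complete EF allocation, but copies help. Gorantla, Marwaha and Velusamy [1] showed that if the agents have pairwise distinct additive valuations, then there is a finite threshold $\mu$ such that every multiset with at least $\mu$ items of each type has a complete EF allocation.

Bounds on this threshold are usually stated for worst-case valuations, in terms of a parameter $\delta$ that measures how close the two most similar agents are. For $n$ distinct valuations, [1] gives $\mu=O(n^2/\delta)$ when there are two types, in which case $\delta=O(1/n)$. Gagushin, Mertzanidis and Psomas [2] give $\mu=O(n^3/\delta^2)$ for any number of types. Neither bound is ever better than order $n^3$.

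Now picture a food bank with a few products and a great many clients, whose tastes are sampled from a population. How many items per client does it need? Two effects compete. Some clients are nearly identical, so $\delta$ is tiny. On the other hand, a large population can be sorted by taste in many ways, and each way gives a new opportunity to absorb leftover items.

In this paper, we show that the second effect wins. The size of the gain depends on the distribution in a way that we did not expect. With two products and uniform values, about $\log^2n/\log\log n$ items per client are necessary and sufficient. With exponential values, the answer is about $\sqrt n$.

### 1.1 Setup

There are $n$ agents and $t\ge2$ types of items. A multiset is a vector $m\in\mathbb Z_{\ge0}^t$. Agent $i$ has item values $v_i=(v_i(1),\dots,v_i(t))$ and values a bundle $x$ at $v_i\cdot x$. We call $m$ *feasible* if it has a complete EF allocation, that is, if there are $x_1,\dots,x_n\in\mathbb Z^t_{\ge0}$ with
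$$\sum_i x_i=m\qquad\text{and}\qquad v_i\cdot x_i\ge v_i\cdot x_j\quad\text{for all } i,j.$$
The *threshold* $\mu$ is the least nonnegative integer such that every $m\ge\mu\mathbf 1$ is feasible.

The $nt$ values $v_i(a)$ are drawn independently from a distribution $\mathcal D$ on $(0,\infty)$, and $v$ denotes a copy of $v_1$. We always assume that $\mathcal D$ is *regular*: it has a density, and this density is bounded below by a positive constant on some interval. "Uniform" means uniform on $[0,1]$, and "exponential" means exponential with rate one. Envy is unaffected by scaling, so exponential values are equivalent to normalized valuations that are uniform on the simplex.

Throughout, $t$ and $\mathcal D$ are fixed and $n$ is large. An event holds *with high probability (whp)* if its probability tends to $1$. The letters $c,C$ denote positive constants that depend only on $t$ and $\mathcal D$ and may change from line to line. We write $|x|$ for the maximum norm, $\|\alpha\|$ for the distance from $\alpha$ to $\mathbb Z$, $\mathbf e_a$ for the unit vectors, and $e(\alpha)=\exp(2\pi\mathrm i\alpha)$. Logarithms are natural.

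### 1.2 Our results

#### 1.2.1 Result 1: Uniform and exponential values

**Theorem 1.1.** *Let $\mathcal D$ be uniform, $t\ge2$ and $k=t-1$; or let $\mathcal D$ be exponential, $t\ge3$ and $k=t-2$. Then whp*
$$c\,n\left(\frac{\log^2n}{\log\log n}\right)^{1/k}\le\mu\le C\,n\left(\log^2n\,(\log\log n)^8\right)^{1/k}.$$

The upper bound covers all large multisets at once, so the multiset may be chosen after the valuations are known. The lower bound is not caused by a few exceptional multisets. Whp only an $O(n^{-0.3})$ fraction of the multisets with all multiplicities below it are feasible (Lemma 2.6).

Here is an outline of the proof. An EF allocation arises by letting every agent choose from one *menu* of bundles. Adding a fixed bundle to every option changes the total demand by a multiple of $n$. So we must decide how large menus have to be for their total demands to reach all classes modulo $n$.

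For the lower bound, we express the expected demand through integrals of convex piecewise linear functions of $k$ variables. For a menu of radius $K$, the denominators of the vertices of such a function add up to $O(K^k)$. Landau's bound on least common multiples then leaves too few possible values for the integral.

For the upper bound, we build a menu of radius $O(N^{2/k})$ that carries about $N$ independent switches. There is one switch for each integer $D\in(N/4,N]$, and it shifts the expected demand by a fixed vector times $1/D$. A Fourier argument shows that these unit fractions, helped by sampling noise, reach every class.

#### 1.2.2 Result 2: Arbitrary regular distributions

**Theorem 1.2.** *For every regular $\mathcal D$, every $t\ge2$ and every $\omega=\omega(n)\to\infty$, whp*
$$c\,n(\log n)^{\frac{t+1}{t(t-1)}}\le\mu\le\omega n^{3/2}.$$

#### 1.2.3 Result 3: Two types of items

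For two types, we determine the order of the threshold under both distributions.

**Theorem 1.3.** *Let $t=2$.*

1. *If $\mathcal D$ is uniform, then whp $\mu=\Theta(n\log^2n/\log\log n)$.*
2. *If $\mathcal D$ is exponential, then for every $\omega\to\infty$, whp $n^{3/2}/\omega\le\mu\le\omega n^{3/2}$.*

In particular, the upper bound of Theorem 1.2 is best possible for $t=2$.

### 1.3 Future questions

1. For $t\ge3$, the two bounds in Theorem 1.1 differ by a power of $\log\log n$. Is the lower bound the truth, as it is for $t=2$?
2. Does some distribution attain the lower bound of Theorem 1.2?
3. For $t\ge3$, can a regular distribution have threshold $n^{1+\Omega(1)}$?

### 1.4 Related work

The threshold was introduced in [1] and bounded for arbitrary numbers of types and valuations in [2]. Garg, Narayan and Shen [3] also study envy-freeness with types of agents and items. We know of no earlier estimate of its typical size for fixed $t$ and large $n$.

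Random valuations have been studied extensively when every item has its own independent values, beginning with Dickerson et al. [4]. For densities on $[0,1]$ that are bounded above and below, Manurangsi and Suksompong [5, 6] showed that order $n\log n/\log\log n$ items suffice for EF. This many are needed unless the number of items is close to a multiple of $n$. See [7] for non-additive valuations. The existence proofs in [4, 5, 6] use fresh randomness for each item, whereas our agents have only $t$ random parameters each.

Describing EF allocations by menus is folklore. Dementiev, Pribytkov and Sagunov [8] use a related polyhedral description in an algorithm for three types. Our lower bounds use theorems of Landau [9] and of Bárány and Vershik [10]. Toggling vertices of a lattice polytope independently is a standard device in the counting problem posed by Arnold [11]. Lemma 2.5 adapts a divisibility argument from the work of Croot [12] and Bloom [13] on unit fractions.

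## 2 The threshold for uniform and exponential values

This section proves Theorem 1.1. The tools in Section 2.1 apply to every regular $\mathcal D$.

### 2.1 Preliminaries

A *menu* is a finite nonempty set $P\subset\mathbb Z^t$. Its *radius* is $\max_{x\in P}|x|$, and its support function is $h_P(v)=\max_{x\in P}v\cdot x$. Almost surely no $v_i$ is orthogonal to a nonzero integer vector, and we assume this from now on. For such a $v$, the maximum is attained at a unique point $x_P(v)=\nabla h_P(v)$. Define the *demand* and the *mean demand* by
$$d(P)=\sum_{i=1}^nx_P(v_i),\qquad s(P)=\mathbb E\,x_P(v).$$
For the sumset of two menus we have $d(P+P')=d(P)+d(P')$.

**Lemma 2.1.**

1. *If every class in $(\mathbb Z/n\mathbb Z)^t$ contains the demand of a menu of radius at most $K$, then $\mu\le2Kn$.*
2. *Whp, every feasible $m$ is the demand of a menu of radius at most $C|m|/n$.*

*Proof.* (1) Given $m\ge2Kn\mathbf 1$, write $m=d(P)+nz$ with $P$ of radius at most $K$ and $z\in\mathbb Z^t$. Then $z\ge K\mathbf 1$. The bundles $z+x_P(v_i)$ are therefore nonnegative, and they form a complete EF allocation.

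(2) Whp at least $cn$ agents satisfy $\max_av_i(a)\le2\min_av_i(a)$. In a complete EF allocation of $m$, one of them holds at most $t|m|/(cn)$ items. That agent envies nobody, so no bundle is more than twice as large. Take $P=\{x_1,\dots,x_n\}$. Envy-freeness gives $x_i=x_P(v_i)$, so $m=d(P)$. ∎

A *lottery* $\mathcal P$ is a finitely supported distribution on menus. Its radius is the largest radius in its support, and its *weight* at $\xi\in\mathbb Z^t$ is
$$W_{\mathcal P}(\xi)=\Big|\sum_P\mathcal P(P)\,e\big(\xi\cdot d(P)/n\big)\Big|^2\in[0,1].$$
The weight is a random variable, since it depends on the valuations. The *sum* of several lotteries draws a menu from each independently and returns the sumset. Its radius is at most the sum of the radii, and its weight is the product of the weights. A *frequency* is a nonzero integer vector in $(-n/2,n/2]^t$.

**Lemma 2.2.** *Suppose that $\mathcal P$ has radius $K$ and that its weights at all frequencies add up to less than $1$. Then every class modulo $n$ contains the demand of a menu of radius at most $2K$, and so $\mu\le4Kn$.*

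*Proof.* Draw $P,P'$ independently from $\mathcal P$. By Fourier inversion, $d(P+P')$ lies in any given class with probability at least $n^{-t}\big(1-\sum_\xi W_{\mathcal P}(\xi)\big)>0$. ∎

We estimate weights with a standard Poisson comparison.

**Lemma 2.3.** *Let $Z=(Z_j)$ count the agents whose valuations lie in finitely many disjoint sets of total probability $p\le3/4$. Let $Z'$ have independent Poisson coordinates with the same means. Then $\mathbb E f(Z)\le C\,\mathbb Ef(Z')$ for every $f\ge0$, where $C$ is absolute.*

*Proof.* For every possible value $z$,
$$\frac{\Pr[Z=z]}{\Pr[Z'=z]}=\frac{\Pr[\mathrm{Poi}((1-p)n)=n-\sum_jz_j]}{\Pr[\mathrm{Poi}(n)=n]}.$$
By Stirling's formula, the numerator is $O(n^{-1/2})$ and the denominator is $\Omega(n^{-1/2})$. ∎

### 2.2 Upper bound on $\mu$

A *flat chart* of dimension $k\ge1$ is a list of linearly independent vectors $z_0,\dots,z_k\in\mathbb Z^t$ such that $v\cdot z_0>0$ almost surely, and
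$$u(v)=\frac{(v\cdot z_1,\dots,v\cdot z_k)}{v\cdot z_0}$$
has constant positive density on $[0,1/t]^k$. We call $z_0$ its *gauge*. We use the following charts.

- **Uniform values.** For each $a\in[t]$, take $z_0=\mathbf e_a$, followed by the other unit vectors. Then $u$ has density $1/t$ on $[0,1]^{t-1}$.
- **Exponential values.** For each $A\subseteq[t]$ of size $t-1$ or $t$, take $z_0=\sum_{a\in A}\mathbf e_a$, followed by all but one of the $\mathbf e_a$ with $a\in A$. Then $u$ is uniform on the standard simplex of dimension $|A|-1$.

In both cases, every chart has dimension at least the number $k$ of Theorem 1.1. Moreover, each $\mathbf e_a$ is a gauge or a difference of two gauges. Hence for every frequency $\xi$, some chart satisfies
$$\|\xi\cdot z_0/n\|\ge|\xi|/(2n).\tag{1}$$

For $N\in\{4,16,64,\dots\}$, let $I_N$ be the set of integers in $(N/4,N]$. The next lemma supplies the switches.

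**Lemma 2.4.** *For every flat chart of dimension $k$ there are constants $\gamma,C>0$ with the following property. For every $N$ there are disjoint sets $E_{D,b}$ of valuations and vectors $Y_{D,b}\in\mathbb Z^t$, for $D\in I_N$ and $0\le b\le k$, and menus $P_\sigma$, for $\sigma\in\{0,1\}^{I_N}$, such that:*

1. *$\Pr[v\in E_{D,b}]=\gamma/D$, and these probabilities add up to at most $3/4$.*
2. *$\sum_bY_{D,b}=z_0$ for each $D$. The norms $|Y_{D,b}|$ and the radii of the $P_\sigma$ are at most $CN^{2/k}$.*
3. *If $Z_{D,b}$ counts the agents in $E_{D,b}$ and $w_D=\sum_bZ_{D,b}Y_{D,b}$, then $d(P_\sigma)=d(P_0)+\sum_D\sigma_Dw_D$.*

We also need a fact about unit fractions.

**Lemma 2.5.** *If $N$ is large and $\kappa$ is real with $N/16\le|\kappa|\le\exp(N/\log^2N)$, then*
$$\sum_{D\in I_N}\|\kappa/D\|^2\ge cN/\log^4N.$$

Lemma 2.4 is proved at the end of this subsection, and Lemma 2.5 in Appendix A. We first show how they give the bound.

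*Proof of the upper bound in Theorem 1.1.* Let $N_*$ be the least power of $4$ above $C_0\log n\,(\log\log n)^4$. Choose the constant $C_0$ so that the bound in Lemma 2.5 for $N=N_*$ is at least $(t+2)\log n$. Note that $\exp(N_*/\log^2N_*)$ exceeds every fixed power of $n$.

For each chart and each $N\in\{4,16,\dots,N_*\}$, take the lottery that returns $P_\sigma$ for a uniformly random $\sigma$. Let $\mathcal P$ be the sum of these lotteries. Summing a geometric series shows that its radius is $O(N_*^{2/k})$. Its weight $W(\xi)$ is the product, over all switches, of the factors
$$\cos^2(\pi\xi\cdot w_D/n)\le\exp\big(-\|\xi\cdot w_D/n\|^2\big).$$
Given a frequency $\xi$, choose a chart that satisfies (1), and put $\kappa=\gamma\,\xi\cdot z_0$. Then $c|\xi|\le|\kappa|\le C|\xi|$. For the switches of this chart, $\mathbb E[\xi\cdot w_D/n]=\kappa/D$. We bound $W(\xi)$ using only this chart and one value of $N$.

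**Case (i): $|\xi|\le n^{0.4}$.** There are polylogarithmically many counts $Z_{D,b}$, and whp all of them are within $n^{0.55}$ of their means. On this event, $\xi\cdot w_D/n=\kappa/D+O(n^{-0.04})$ for all these $\xi$ at once. So for each $N\le N_*$,
$$W(\xi)\le\exp\Big(-\sum_{D\in I_N}\|\kappa/D\|^2+o(1)\Big).$$
If $|\kappa|\le N_*/16$, use the least power of $4$ with $N\ge\max(4,8|\kappa|)$. Then $c\le|\kappa|/D\le1/2$ on $I_N$, so $W(\xi)\le e^{-c|\xi|}$. Otherwise, Lemma 2.5 with $N=N_*$ gives $W(\xi)\le n^{-t-1}$.

In the other two cases we take $N=N_*$ and bound the expected weight. Lemma 2.3 gives
$$\mathbb EW(\xi)\le C\prod_{D\in I_{N_*}}\frac{1+\operatorname{Re}\varphi_D}2,\qquad\varphi_D=\exp\Big(\frac{\gamma n}D\sum_b\big(e(\xi\cdot Y_{D,b}/n)-1\big)\Big).$$

**Case (ii): $n^{0.4}<|\xi|\le n^{0.6}$.** Since $\sin x=x+O(|x|^3)$, the argument of $\varphi_D$ is
$$\frac{\gamma n}D\sum_b\sin(2\pi\xi\cdot Y_{D,b}/n)=2\pi\kappa/D+O(n^{-0.1}).$$
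As $|\varphi_D|\le1$, it follows that
$$\frac{1+\operatorname{Re}\varphi_D}2\le\max\Big\{\frac12,\cos^2\frac{\pi\kappa}D\Big\}+O(n^{-0.1})\le1-\|\kappa/D\|^2+O(n^{-0.1}).$$
Lemma 2.5 now gives $\mathbb EW(\xi)\le n^{-t-1}$.

**Case (iii): $|\xi|>n^{0.6}$.** By (1) and the identity $\sum_bY_{D,b}=z_0$, each $D$ has a $b$ with $\|\xi\cdot Y_{D,b}/n\|\ge cn^{-0.4}$. Hence $|\varphi_D|\le\exp(-cn^{0.2}/N_*)=o(1)$, and
$$\mathbb EW(\xi)\le C(2/3)^{3N_*/4}\le n^{-t-1}.$$

By Markov's inequality, the weights in Cases (ii) and (iii) add up to $o(1)$ whp. The sum of $R$ copies of $\mathcal P$ therefore has total weight at most
$$\sum_{\xi\in\mathbb Z^t\setminus\{0\}}e^{-cR|\xi|}+o(1).$$
This is less than $1$ for a large constant $R$. Lemma 2.2 gives $\mu=O(nN_*^{2/k})$. ∎

It remains to construct the switches. Each one will occupy a small simplex in the chart. Tangent planes of a steep paraboloid will keep them from interfering.

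*Proof of Lemma 2.4.* **Step 1: Matrices.** Let $M=\lfloor N^{1/k}\rfloor+1$, so that $cM^k\le D<M^k$ on $I_N$. Let $A_D$ be the $k\times k$ matrix whose first $k-1$ rows are $M\mathbf e_b-\mathbf e_{b+1}$, and whose last row lists the base-$M$ digits of $D$, lowest first. Then
$$A_D(1,M,\dots,M^{k-1})^{\mathsf T}=(0,\dots,0,D)^{\mathsf T}.$$
Replacing the first column by this combination of columns shows that $|\det A_D|=D$. The entries of $A_D$ are at most $M$ in absolute value. By Cramer's rule, those of $A_D^{-1}$ are $O(1/M)$.

**Step 2: Simplices.** Choose distinct points $p_D\in[M]^k$, put $g=2tM$, and let $B$ be a large integer constant. Let $c_D$ be an integer vector nearest to $BA_Dp_D/g$. Define affine functions with integer coefficients by
$$(y_{D,1},\dots,y_{D,k})(u)=BA_Du-c_D,\qquad y_{D,0}=1-\sum_{b=1}^ky_{D,b}.$$
Put $f_D=\min_{0\le b\le k}y_{D,b}$. The set $S_D=\{f_D>0\}$ is an open simplex of volume $1/(k!B^kD)$, with barycentric coordinates $y_{D,b}$.

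On $S_D$ we have $|BA_D(u-p_D/g)|\le2$. So, for large $B$, the Euclidean norm satisfies
$$|gu-p_D|_2\le1/4\qquad\text{for }u\in S_D.$$
In particular, the simplices are disjoint and lie in $[0,1/t]^k$.

Let $E_{D,b}$ be the set of $v$ for which $u(v)\in S_D$ and $y_{D,b}$ is the unique smallest barycentric coordinate. Let $\rho$ be the density of the chart. By symmetry, $E_{D,b}$ has probability $\gamma/D$, where $\gamma=\rho/((k+1)!B^k)$. The total probability is at most $3(k+1)\gamma$, which is at most $3/4$ for large $B$. This proves part 1.

**Step 3: Convex functions.** For a large integer constant $\Gamma$, put
$$G_D(u)=\Gamma\big(2g\,p_D\cdot u-|p_D|_2^2\big),\qquad H_\sigma=\max_{D\in I_N}\big(G_D-f_D+\sigma_D\max(f_D,0)\big).$$
The $D$th term is the maximum of the functions $G_D-y_{D,b}$, together with $G_D$ if $\sigma_D=1$. So $H_\sigma$ is a maximum of affine functions whose coefficients are integers of size $O(M^2)$.

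Let $u\in S_D$ and $D'\ne D$, and put $r=|gu-p_{D'}|_2\ge3/4$. Then
$$G_D(u)-G_{D'}(u)\ge\Gamma(r^2-1/16)\ge\Gamma r/2.$$
On the other hand, $|f_D(u)|+|f_{D'}(u)|\le Cr$, where $C$ does not depend on $\Gamma$. So for large $\Gamma$, the $D$th term attains the maximum in $H_0$ throughout $S_D$. Since $\max(f_D,0)$ vanishes outside $S_D$, we obtain
$$H_\sigma=H_0+\sum_D\sigma_D\max(f_D,0)\qquad\text{on }\mathbb R^k.\tag{2}$$

**Step 4: Menus.** Associate to an affine function $\alpha_0+\sum_b\alpha_bu_b$ the vector $\sum_{b=0}^k\alpha_bz_b$. Let $Y_{D,b}$ be the vector of $y_{D,b}$. Let $P_\sigma$ consist of the vectors of the affine functions that define $H_\sigma$. Part 2 is immediate.

Finally, $h_{P_\sigma}(v)=(v\cdot z_0)H_\sigma(u(v))$ whenever $v\cdot z_0>0$. Thus (2) becomes
$$h_{P_\sigma}(v)=h_{P_0}(v)+\sum_D\sigma_D\max\big(0,\min_bv\cdot Y_{D,b}\big).$$
Taking gradients at $v_1,\dots,v_n$ and adding them gives part 3. ∎

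### 2.3 Lower bound on $\mu$

We first reduce the problem to counting mean demands. This step works for every regular $\mathcal D$.

**Lemma 2.6.** *Let $\ell(m)$ be $m_1$ or $m_1-m_2$. Let $K\to\infty$ with $K\le(\log n)^{O(1)}$. Suppose that $\ell(s(P))$ takes at most $n^{0.1}$ values over menus of radius at most $K$. Then there is a deterministic set of $O(n^{0.7})$ integers that whp contains $\ell(m)$ for every feasible $m$ with $|m|\le cKn$. Consequently, whp $\mu=\Omega(Kn)$.*

*Proof.* There are at most $2^{(2K+1)^t}$ such menus. For each of them, Hoeffding's inequality gives
$$\Pr\big[\,|\ell(d(P))-n\ell(s(P))|>n^{0.6}\,\big]\le2\exp\big(-n^{0.2}/(8K^2)\big).$$
A union bound and Lemma 2.1(2) prove the first claim.

Put $\mu_0=\lfloor cKn\rfloor$. The vectors $\mu_0\mathbf 1-j\mathbf e_1$ with $0\le j\le n$ have $n+1$ different values of $\ell$. So one of them is infeasible, and $\mu>\mu_0-n$. ∎

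The count uses Landau's theorem [9]: positive integers with sum at most $S\ge2$ have least common multiple at most $\exp(C\sqrt{S\log S})$.

**Lemma 2.7.** *Fix $k\ge1$. Let $Q$ be the cube $[0,1]^k$ or the simplex $\Delta_k=\{u\ge0:\sum_bu_b\le1\}$. Let $H$ range over maxima of affine functions with integer coefficients in $[-K,K]$, where $K\ge2$. Then $\int_QH$ takes at most $\exp\big(C\sqrt{K^k\log K}\big)$ values.*

*Proof.* The regions on which $H$ is affine subdivide $Q$ into rational polytopes. For a vertex $u$ of this subdivision, let $q(u)$ be the least common denominator of its coordinates. We claim that
$$\sum_uq(u)\le CK^k.\tag{3}$$

Suppose first that $u$ is interior to $Q$. The slopes of the affine pieces that attain the maximum at $u$ affinely span $\mathbb R^k$. Otherwise these pieces would agree along a line through $u$, and $u$ would not be a vertex.

Choose $k+1$ of these pieces with affinely independent slopes. Equating them determines $u$. By Cramer's rule, $q(u)$ is at most $k!$ times the volume of the simplex spanned by their slopes. Hence $q(u)\le k!\operatorname{vol}\partial H(u)$, where $\partial H(u)\subseteq[-K,K]^k$ is the subdifferential.

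If $p$ is interior to $\partial H(u)$, then $u$ is the unique minimizer of $u'\mapsto H(u')-p\cdot u'$. So these subdifferentials have disjoint interiors, and the interior vertices contribute at most $k!(2K)^k$ to (3).

Each face of $Q$ of positive dimension is the image of a smaller standard cube or simplex under an affine map with integer coefficients. In those coordinates the slopes of $H$ are at most $2K$. The same argument therefore bounds the contribution of the relative interior of the face. The corners of $Q$ have $q(u)=1$. This proves (3).

Let $\Lambda$ be the least common multiple of all the $q(u)$. By (3) and Landau's theorem, $\Lambda\le\exp(C\sqrt{K^k\log K})$. Triangulate each region using its own vertices. The integral of $H$ over one simplex is its volume times the average of $H$ at its vertices, so
$$(k+1)!\,\Lambda^{k+1}\int_QH\in\mathbb Z.$$
Also $|\int_QH|\le(k+1)K$. Counting the possible numerators and denominators proves the lemma. ∎

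*Proof of the lower bound in Theorem 1.1.* Let $P$ have radius at most $K$, and recall that $s(P)=\mathbb E\nabla h_P(v)$. For uniform values, integration in the first coordinate gives
$$s_1(P)=\int_{[0,1]^{t-1}}h_P(1,u)\,du-\int_{[0,1]^{t-1}}h_P(0,u)\,du.$$

For exponential values, let $v^{(a)}$ be $v$ with coordinate $a$ replaced by zero. Integration by parts gives $s_a(P)=\mathbb Eh_P(v)-\mathbb Eh_P(v^{(a)})$. Therefore
$$s_1(P)-s_2(P)=\mathbb Eh_P(v^{(2)})-\mathbb Eh_P(v^{(1)}).$$
The coordinate sum of $v^{(a)}$ has mean $t-1$. It is independent of the normalized vector, which is uniform on a simplex of dimension $t-2$. By homogeneity,
$$\mathbb Eh_P(v^{(a)})=(t-1)!\int_{\Delta_{t-2}}H,$$
where $H$ is as in Lemma 2.7, with coefficients at most $2K$.

In either case, Lemma 2.7 shows that the relevant $\ell(s(P))$ takes at most $\exp(C\sqrt{K^k\log K})$ values. For $K=c(\log^2n/\log\log n)^{1/k}$ with $c$ small, this is at most $n^{0.1}$. Now apply Lemma 2.6. ∎

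## 3 The threshold for regular distributions

This section proves Theorem 1.2. Flat charts need not exist here, so we use menus with only two options.

### 3.1 Preliminaries

Let $t=2$. By regularity, the ratio $v(2)/v(1)$ has density bounded below on some interval $I=[1-\eta,1]$ with $0<\eta<1$. By symmetry, the ratio is less than $1$ with probability $1/2$.

For a reduced fraction $r=a/b\in I$, put $Y_r=(a,-b)$. The menu $\{0,Y_r\}$ has demand $N_rY_r$, where $N_r$ counts the agents with $v_i(2)/v_i(1)<r$.

Let $\mathcal S(r,T)$ be the lottery that returns $\{0,\ell Y_r\}$ with $\ell$ uniform in $\{0,\dots,T-1\}$. Its radius is at most $bT$. Its weight is $\Phi_T(N_r\,\xi\cdot Y_r/n)$, where
$$\Phi_T(\alpha)=\Big|\frac1T\sum_{\ell=0}^{T-1}e(\ell\alpha)\Big|^2.$$
We have $\Phi_T(\alpha)\le(2T\|\alpha\|)^{-2}$. Also $\Phi_T(\alpha)\ge1/2$ when $\|\alpha\|\le1/(4T)$.

Take fractions $r_0<\dots<r_J$ in $I$, and write $Y_j=Y_{r_j}$ and $N_j=N_{r_j}$. The weight $W$ of $\sum_{j=1}^J\mathcal S(r_j,T)$ satisfies
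$$\mathbb EW(\xi)\le C\prod_{j=1}^J\frac1{T^2}\sum_{\ell,\ell'=0}^{T-1}\exp\Big(-cn(r_j-r_{j-1})\big\|(\ell-\ell')\,\xi\cdot Y_j/n\big\|^2\Big).\tag{4}$$
To see this, use Lemma 2.3 to replace $N_0$ and the increments $N_j-N_{j-1}$ by independent Poisson variables. Then integrate out the increments from last to first. At each step, expand $\Phi_T$ and use $|\mathbb E\,e(\alpha\,\mathrm{Poi}(\lambda))|\le\exp(-8\lambda\|\alpha\|^2)$.

**Lemma 3.1.** *Let $r_0<\dots<r_J$ be fixed fractions in $I$. If $\xi\neq0$ and $T|\xi|\le cn$, then*
$$\mathbb EW(\xi)\le C\Big(\frac1T+\frac{\sqrt n}{T|\xi|}\Big)^{J-1},$$
*where $c$ and $C$ may depend on the fractions.*

*Proof.* The $Y_j$ are pairwise linearly independent, so all but at most one $j$ satisfy $|\xi\cdot Y_j|\ge c|\xi|$. The hypothesis ensures that $T|\xi\cdot Y_j|/n\le1/2$. For each such $j$, the factor in (4) is therefore at most
$$\frac1T\sum_{\ell\in\mathbb Z}\exp(-c\ell^2|\xi|^2/n)\le\frac CT\Big(1+\frac{\sqrt n}{|\xi|}\Big).$$
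Use this bound for $J-1$ factors, and bound the remaining one by $1$. ∎

**Lemma 3.2.** *There is a lottery $\mathcal F$ of radius $O(\log^{3/2}n)$ such that whp $W_{\mathcal F}(\xi)\le n^{-3}$ at all frequencies with $|\xi|\ge\sqrt n\log^2n$.*

*Proof.* Let $r_0<\dots<r_J$ be the Farey fractions of order $Q=\lceil C\sqrt{\log n}\rceil$ that lie in $I$. There are $\Theta(Q^2)$ of them, so we can ensure $J\ge40\log n$. Let $\mathcal F=\sum_{j=1}^J\mathcal S(r_j,2)$. Its radius is $O(Q^3)$.

Consecutive Farey fractions differ by at least $Q^{-2}$, and their vectors have determinant $\pm1$. So $\mathbf e_1$ and $\mathbf e_2$ are integer combinations of $Y_j$ and $Y_{j+1}$, with coefficients at most $Q$ in absolute value. Thus one of any two consecutive indices satisfies
$$\|\xi\cdot Y_j/n\|\ge|\xi|/(2Qn).$$
Its factor in (4) is at most $\frac12+\frac12\exp(-c|\xi|^2/(nQ^4))\le\frac23$. Hence $\mathbb EW_{\mathcal F}(\xi)\le C(2/3)^{\lfloor J/2\rfloor}\le n^{-6}$. Markov's inequality and a union bound over at most $n^2$ frequencies finish the proof. ∎

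### 3.2 Upper bound on $\mu$

We may assume that $\omega\le\log n$. First let $t=2$. We add three lotteries, one for each range of frequencies.

- **$|\xi|\le n^{0.4}$.** Use Lemma 3.1 with $J=4$ and $T=\lceil\omega\sqrt n\rceil$. The expected weight is $O((\omega|\xi|)^{-3})$. Summed over this range, it is $O(\omega^{-3})=o(1)$.
- **$n^{0.4}<|\xi|\le n^{0.6}$.** Dilate the menus of $\mathcal F$ by $g=\lfloor n^{0.2}\rfloor$. The weight becomes $W_{\mathcal F}(g\xi)$, and $g\xi$ is a frequency covered by Lemma 3.2.
- **$|\xi|>n^{0.6}$.** Use $\mathcal F$ itself.

The sum has radius $O(\omega\sqrt n)$, and whp its total weight is less than $1$. By Lemma 2.2, menus of radius $O(\omega\sqrt n)$ reach every class in $(\mathbb Z/n\mathbb Z)^2$.

For general $t$, apply this to each pair of types $(1,a)$, using menus supported on those two coordinates. Sums of these menus reach every class in $(\mathbb Z/n\mathbb Z)^t$. Lemma 2.1(1) gives $\mu=O(\omega n^{3/2})$. Replacing $\omega$ by $\sqrt\omega$ removes the constant. ∎

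### 3.3 Lower bound on $\mu$

Bárány and Vershik [10] proved that, up to affine automorphisms of $\mathbb Z^t$, there are at most $\exp(CV^{(t-1)/(t+1)})$ full-dimensional lattice polytopes of volume at most $V$.

The mean demand $s(P)$ depends only on $\operatorname{conv}P$, which is determined by $\operatorname{conv}P+[0,1]^t$. If $P$ has radius at most an integer $K$, this sum is a full-dimensional lattice polytope in $[-K,K+1]^t$. Each equivalence class has at most $(2K+2)^{t(t+1)}$ members in this box, because an affine map is determined by the images of $t+1$ affinely independent vertices.

So $s(P)$ takes at most $\exp(CK^{t(t-1)/(t+1)})$ values. Apply Lemma 2.6 with $K=\lfloor c(\log n)^{(t+1)/(t(t-1))}\rfloor$. This completes the proof of Theorem 1.2. ∎

## 4 The threshold when $t=2$

In Theorem 1.3, the lower bound for uniform values follows from Theorem 1.1. The upper bound for exponential values follows from Theorem 1.2. We now prove the other two bounds.

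### 4.1 Upper bound on $\mu$ for uniform values

Here $v(2)/v(1)$ has density $1/2$ on $[0,1]$, and we take $I=[1/2,1]$. Put $L=\lceil100\log n\rceil$. We give three lotteries of radius $O(L^2/\log L)$ such that whp every frequency has weight at most $n^{-3}$ in one of them. Lemma 2.2, applied to their sum, then proves the bound.

**Case (i): $|\xi|\le\sqrt nL^{-0.8}$.** Let $p\in(L,2L]$ be prime, and put $b=\lfloor p/2\rfloor$. For each integer $0\le x<\sqrt p$, define
$$P_{p,x}=\{0,(b+x,-p)\}+\{0,(b-x,-p)\}.$$
Let $Z^+$ and $Z^-$ count the agents whose ratio lies in $[b/p,(b+x)/p)$ and in $[(b-x)/p,b/p)$, respectively. Then
$$d(P_{p,x})-d(P_{p,0})=Z^+\,(b+x,-p)-Z^-\,(b-x,-p).$$
Both counts have mean $nx/(2p)\le n/\sqrt L$. There are $O(L^{3/2})$ such counts in all. By the Chernoff bound, whp each is within $\sqrt nL^{-0.24}$ of its mean. On this event,
$$d(P_{p,x})=d(P_{p,0})+(nx^2/p,\,0)+O(\sqrt nL^{0.76}).$$

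By Lagrange's theorem, we can fix a representation $j=x_1^2+\dots+x_4^2$ of each $j\in\{0,\dots,p-1\}$. The lottery for $p$ chooses $j$ uniformly and returns $P_{p,x_1}+\dots+P_{p,x_4}$. Its radius is at most $8p$. Its demand $d$ satisfies
$$\xi\cdot d/n=\theta+\xi_1j/p+O(L^{-0.04}),$$
where $\theta$ does not depend on $j$. If $p\nmid\xi_1$, its weight is therefore $O(L^{-0.08})$, which is at most $L^{-0.07}$.

Add these lotteries over all primes $p\in(L,2L]$. By the prime number theorem, the radius is $O(L^2/\log L)$. A nonzero $\xi_1$ has at most $\log n/\log L$ prime factors above $L$, so at least $L/(2\log L)$ of our primes do not divide it. The weight is then at most $e^{-0.035L}\le n^{-3}$. To cover frequencies with $\xi_1=0$, add the same construction with the types exchanged.

**Case (ii): $\sqrt nL^{-0.8}<|\xi|\le\sqrt nL^2$.** Use the fixed fractions $r_j=(80+j)/160$ for $0\le j\le80$. We claim that whp every $\xi$ in this range has an index $j\ge1$ with
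$$\|N_j\,\xi\cdot Y_j/n\|\ge cL^{-0.9}.\tag{5}$$

Choose a maximal $(\sqrt n/L)$-separated set $\mathcal N$ of frequencies in the range. It has $O(L^6)$ elements. Put $T=\lceil L^{0.9}\rceil$. For $\zeta\in\mathcal N$, Lemma 3.1 gives $\mathbb EW(320\zeta)=O(L^{-7.9})$. So whp $W(320\zeta)<2^{-80}$ for every $\zeta\in\mathcal N$. By the lower bound on $\Phi_T$, each $\zeta$ then has an index $j$ with
$$\|320N_j\,\zeta\cdot Y_j/n\|>1/(4T).$$

Put $X_j=320N_j-(80+j)n$. This variable has mean zero, so whp $|X_j|\le\sqrt nL^{0.01}$ for all $j$. Also $X_j\equiv320N_j\pmod n$. Given $\xi$, take $\zeta\in\mathcal N$ within $\sqrt n/L$ of it, and the index $j$ of $\zeta$. Then
$$\|320N_j\,\xi\cdot Y_j/n\|=\|X_j\,\xi\cdot Y_j/n\|\ge\frac1{4T}-O(L^{-0.99}).$$
Since $\|320\alpha\|\le320\|\alpha\|$, this proves (5).

By (5), the lottery $\mathcal S(r_j,L)$ has weight $O(L^{-0.2})$ at $\xi$, which is at most $L^{-0.1}$. Add $\lceil L/\log L\rceil$ copies of $\mathcal S(r_j,L)$ for each $j$. The radius is $O(L^2/\log L)$, and the weight is at most $e^{-0.1L}\le n^{-3}$.

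**Case (iii): $|\xi|>\sqrt nL^2$.** Use the lottery $\mathcal F$ of Lemma 3.2. ∎

### 4.2 Lower bound on $\mu$ for exponential values

We may assume that $\omega\le\log n$. The numbers $u_i=v_i(2)/(v_i(1)+v_i(2))$ are independent and uniform on $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp their empirical distribution function is everywhere within $\sqrt{\omega/n}$ of the uniform one.

Let $P$ be any menu, let $K$ be its radius, and put $H(u)=h_P(1-u,u)$. If agent $i$ chooses the point $(x,x')$, then $H'(u_i)=x'-x$. Hence
$$d_2(P)-d_1(P)=\sum_iH'(u_i).$$
The function $H'$ is nondecreasing with values in $[-2K,2K]$. Its integral over $[0,1]$ is $H(1)-H(0)$, which is an integer. Integration by parts against the empirical distribution gives
$$\Big\|\frac{d_2(P)-d_1(P)}n\Big\|\le\Big|\frac1n\sum_iH'(u_i)-\int_0^1H'\Big|\le4K\sqrt{\omega/n}.$$
By Lemma 2.1(2), whp every feasible $m$ therefore satisfies
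$$\Big\|\frac{m_2-m_1}n\Big\|\le\frac{C\sqrt\omega\,|m|}{n^{3/2}}.$$
The vector $m=(\mu,\mu+\lfloor n/2\rfloor)$ is feasible, and for it the left side is at least $1/3$. So $\mu\ge cn^{3/2}/\sqrt\omega-n\ge n^{3/2}/\omega$. This completes the proof of Theorem 1.3. ∎

## References

[1] P. Gorantla, K. Marwaha and S. Velusamy. Fair allocation of a multiset of indivisible items. *SODA*, 2023. arXiv:2202.05186.

[2] E. Gagushin, M. Mertzanidis and A. Psomas. On the existence of fair allocations for goods and chores under dissimilar preferences. arXiv:2511.03810, 2025.

[3] J. Garg, V. V. Narayan and Y. E. Shen. Designing truthful mechanisms for asymptotic fair division. arXiv:2512.10892, 2025.

[4] J. P. Dickerson, J. Goldman, J. Karp, A. D. Procaccia and T. Sandholm. The computational rise and fall of fairness. *AAAI*, 2014.

[5] P. Manurangsi and W. Suksompong. When do envy-free allocations exist? *SIAM J. Discrete Math.* 34, 2020.

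[6] P. Manurangsi and W. Suksompong. Closing gaps in asymptotic fair division. *SIAM J. Discrete Math.* 35, 2021.

[7] P. Manurangsi. Envy-free allocations for random non-additive valuations. arXiv:2610.34434, 2026.

[8] Y. Dementiev, F. Pribytkov and D. Sagunov. Subexponential algorithm for high multiplicity fair division of mixed instances via stereometry. arXiv:2607.09327, 2026.

[9] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys.* (3) 5, 1903.

[10] I. Bárány and A. M. Vershik. On the number of convex lattice polytopes. *Geom. Funct. Anal.* 2, 1992.

[11] V. I. Arnold. Statistics of integral convex polygons. *Funct. Anal. Appl.* 14, 1980.

[12] E. S. Croot III. On a coloring conjecture about unit fractions. *Ann. of Math.* 157, 2003.

[13] T. F. Bloom. On a density conjecture about unit fractions. *J. Eur. Math. Soc.* 27, 2025.

## A Proof of Lemma 2.5

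Put $y=2\lceil\log N\rceil$ and $L=N/(2y)$, and let $x$ be an integer nearest to $\kappa$. By the prime number theorem, $\Lambda=\operatorname{lcm}(1,\dots,y)$ exceeds $N$, and $(L,2L]$ contains $\Omega(N/\log^2N)$ primes.

For a prime $q\in(L,2L]$ and an integer $j\in(y/2,y]$, the product $qj$ lies in $I_N$. These products are distinct, since $y<L$. Call $q$ *bad* if $\|x/(qj)\|<1/(2y)$ for every such $j$.

Let $q$ be bad. The residues of $x$ of least absolute value modulo the numbers $qj$ are all smaller than $q/2$ in absolute value. They are also congruent modulo $q$, so they equal a single integer $r$ with $|r|<L$. Thus $x-r$ is divisible by $q$ and by every $j\in(y/2,y]$. Every positive integer up to $y$ has a multiple in that interval, so $\Lambda\mid x-r$.

Since $\Lambda>2L$, the integer $r$ is the same for all bad primes. Also $x\ne r$, because $|x|>L$. All bad primes therefore divide one nonzero integer of absolute value at most $2|x|$. Their number is at most
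$$\frac{\log(2|x|)}{\log L}=O(N/\log^3N).$$

Hence $\Omega(N/\log^2N)$ primes are not bad. Each gives a different $D=qj\in I_N$ with
$$\|\kappa/D\|\ge\frac1{2y}-\frac2N\ge\frac1{3y}.$$
Adding the squares proves the lemma. ∎
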